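# How Many Mistakes Does It Take to Learn a Neural Network With a Margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with sign activations can be learned online, whatever their size, if every first-layer neuron has margin $\gamma$ on inputs from the unit ball of $\mathbb R^d$. Daniely, Mehalel and Mossel placed the optimal number of mistakes between the totally separable packing number $\mathrm{TS}(d,\gamma)$ and $\tilde O(\mathrm{TS}(d,\gamma)/\gamma^2)$. Which end is correct, and does the depth matter? For every fixed $d\ge2$, we prove that as $\gamma\to0$: 1) the optimal mistake bound for networks of arbitrary depth is $(1+o(1))\mathrm{TS}(d,\gamma)$, which has order $\gamma^{-d}$; 2) for one hidden layer of unlimited width it is $\gamma^{-(d+1)/2+o(1)}$. Both results follow from a sharp bound on the rank of sign matrices with a margin. The upper bounds are uniform in the dimension. For a fixed margin, we also show that the number of mistakes is exponential in $d$ exactly when $\gamma<1/2$.

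## 1 Introduction

A single neuron with margin $\gamma$ can be learned with $O(1/\gamma^2)$ mistakes [8]. For a network, the natural analogue is to assume a margin in the first hidden layer and nothing about the width or the later weights. This assumption already gives a finite mistake bound. Our goal is to determine its size.

We consider fully connected networks with sign activations and one output. A first-layer neuron computes $\operatorname{sign}(\langle w,x\rangle+b)$, where $|w|=1$ and $|\cdot|$ is the Euclidean norm. In round $t$, a deterministic learner receives $x_t\in\mathbb R^d$ with $|x_t|\le1$, predicts a label, and then sees the true label. The labels must be consistent with some network satisfying
$$|\langle w,x_t\rangle+b|\ge\gamma\quad\text{for every first-layer neuron and every }t.\tag{1.1}$$
The learner knows only $d\ge2$ and $0<\gamma\le1$. Let $M_1(d,\gamma)$ be the optimal worst-case number of mistakes for networks with one hidden layer, and let $M(d,\gamma)$ be the same quantity for networks of any depth.

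Two geometric quantities will be used.

- $\mathrm{TS}(d,\gamma)$ is the largest size of a subset of the unit ball in which any two points are separated by a hyperplane at distance at least $\gamma$ from the whole subset.
- $R(d,\gamma)$ is the largest real rank of a matrix $\big[\operatorname{sign}(\langle w_j,x_t\rangle+b_j)\big]_{t,j}$ whose points and neurons satisfy (1.1).

Points with distinct rows form a set of the first kind, and they are $2\gamma$ apart. Therefore
$$R(d,\gamma)\le\mathrm{TS}(d,\gamma)\le(1+1/\gamma)^d.\tag{1.2}$$
The letter $C$ denotes absolute constants that may change from line to line.

Section 2 reduces the mistake bounds to $R$ and derives the main theorem. Section 3 constructs matrices of large rank, first in a fixed dimension and then in high dimensions. Section 4 proves the matching upper bound, and Section 5 lists what remains open.

## 2 A Reduction from Mistake Bounds to Matrix Rank

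Online learning of networks with Lipschitz activations and bounded weights was studied in [9]. The model above is due to Daniely, Mehalel and Mossel [2], whose work is the closest to ours. They proved
$$\mathrm{TS}(d,\gamma)\le M(d,\gamma)\le\tilde O\big(\mathrm{TS}(d,\gamma)/\gamma^2\big)$$
and pointed out the gap between the two sides. Their upper bound keeps at most $\mathrm{TS}(d,\gamma)$ first-layer neurons and learns them with experts. Their lower bound uses two hidden layers, so it does not apply to $M_1$. They also showed that $\mathrm{TS}(d,\gamma)$ is at least roughly $\max\{d,(\gamma\sqrt d)^{-d}\}$ for $\gamma\le1/2$. For a constant margin, these bounds leave open whether its growth in $d$ is linear or exponential.

We follow their plan of discarding neurons, but keep a linear basis of the first layer. The learners use the halving method [6].

**Theorem 2.1.** *Write $R=R(d,\gamma)$ and $\mathrm{TS}=\mathrm{TS}(d,\gamma)$. Then*
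$$R\le M_1(d,\gamma)\le CRd\log(2/\gamma),\qquad \mathrm{TS}\le M(d,\gamma)\le\mathrm{TS}+CRd\log(2/\gamma).$$

*Proof.* The points of a nonsingular $R\times R$ sign matrix can be given arbitrary labels by choosing the output weights. Thus $M_1\ge R$. The points of a totally separable set have distinct first-layer patterns. A second hidden layer can recognize each pattern, so $M\ge\mathrm{TS}$, as in [2].

For the upper bounds we may assume $|b|\le2$, since a neuron with $|b|\ge2$ is constant on the ball. Fix a set $\mathcal N$ of at most $(C/\gamma)^{d+1}$ neurons whose affine functions approximate every such $\langle w,x\rangle+b$ within $\gamma/2$ on the ball.

Given a finite input sequence and its target network, choose at most $R$ first-layer neurons whose columns span the sign matrix. Replacing them by their approximations changes no sign on the sequence. So there is a tuple in $\mathcal N^R$ such that, on the sequence, every first-layer output is a fixed linear combination of the outputs of the tuple.

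For arbitrary depth, draw a tuple uniformly from $\mathcal N^R$ and give each pattern in $\{\pm1\}^R$ an independent fair label. The learner predicts the more likely label, conditional on agreement with the past. Each mistake at least halves the probability of agreement. The correct tuple shows at most $\mathrm{TS}$ patterns on the sequence, and the pattern determines the label. Hence the probability of agreement stays at least $|\mathcal N|^{-R}2^{-\mathrm{TS}}$. This proves the bound for $M$.

For one hidden layer, the label is an affine threshold function of the outputs of the tuple. Round the inputs to a $\gamma/4$-net of size $P\le(C/\gamma)^d$, which does not change these outputs. By Sauer's lemma, each tuple gives at most $(P+1)^{R+1}$ threshold functions on the net. Halving over all tuples and threshold functions proves the bound for $M_1$. ∎

**Theorem 2.2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $d$ and $\gamma$, such that the following statements hold.*

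*(a) With a constant $c_d>0$ depending only on $d$,*
$$c_d\,\gamma^{-(d+1)/2}\le M_1(d,\gamma)\le C_\varepsilon^d\,\gamma^{-(d+1)/2-\varepsilon d}.$$
*Moreover, $M_1(d,\gamma)\ge(4\gamma(1-\gamma))^{-(d-1)/2}$ for $\gamma<1/2$.*

*(b) We have*
$$0\le M(d,\gamma)-\mathrm{TS}(d,\gamma)\le C_\varepsilon^d\,\gamma^{-(d+1)/2-\varepsilon d}.$$
*In particular, $M/\mathrm{TS}\to1$ as $\gamma\to0$ for each fixed $d\ge2$. For all $d\ge2$ and $\gamma\le1/4$, we also have $M\le C\,\mathrm{TS}\log\mathrm{TS}$.*

*(c) For fixed $\gamma$, the quantities $M_1$, $M$ and $\mathrm{TS}$ are $e^{\Theta(d)}$ if $\gamma<1/2$, and at most polynomial in $d$ if $\gamma\ge1/2$.*

*Proof.* Insert Propositions 3.1.1 and 3.2.1 and Theorem 4.1 below into Theorem 2.1. The factor $d\log(2/\gamma)$ is absorbed by changing $\varepsilon$ and $C_\varepsilon$. This gives (a) and the display in (b).

A cubic grid of spacing $2\gamma$ shows that $\mathrm{TS}\ge c_d\gamma^{-d}$. Since $d>(d+1)/2$, the ratio $M/\mathrm{TS}$ tends to one. For $\gamma\le1/4$, Proposition 3.2.1 and (1.2) give $d\log(2/\gamma)\le C\log\mathrm{TS}$ and $R\le\mathrm{TS}$, which completes (b). Part (c) follows from Theorem 2.1, (1.2) and Propositions 3.2.1 and 3.2.2. ∎

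**Remark 2.3.** In a fixed dimension, the order $\gamma^{-d}$ of $M$ can also be obtained from the nearest neighbor rule. The new content of (b) is the leading constant, the error term and the bound that is uniform in $d$.

The table compares the results for fixed $d$ and $\gamma\to0$.

| Hidden layers | Upper bound in [2] | Optimal mistake bound |
|---|---|---|
| One | $\tilde O(\gamma^{-d-2})$ | $\gamma^{-(d+1)/2+o(1)}$ |
| Two or more | $\tilde O(\mathrm{TS}/\gamma^2)$ | $(1+o(1))\,\mathrm{TS}$ |

## 3 Examples of Sign Matrices with Large Rank

### 3.1 Examples in a Fixed Dimension

We take a grid that is coarser than the margin and use hyperplanes in many directions. For $d=2$ the argument is Katz's uniqueness criterion in discrete tomography [5], in the algebraic form of [4]. In higher dimensions we apply it repeatedly.

**Proposition 3.1.1.** *We have $R(d,\gamma)\ge c_d\gamma^{-(d+1)/2}$.*

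*Proof.* In this proof, implied constants depend only on $d$. Let $h$ be large, let $P=h^{d+1}$, and let $X$ be the set of points of $\mathbb Z^d$ in the ball $B(P)$ of radius $P$. Fix a nonzero function $f:X\to\mathbb R$.

For $k=d,d-1,\dots,1$ we construct a $k$-dimensional subspace with two properties:

- the orthogonal projection $L_k$ of $\mathbb Z^d$ is a lattice of covolume $\Delta_k\asymp h^{k-d}$;
- the function $f_k$ on $L_k$, obtained by summing $f$ over the fibers of the projection, is nonzero.

The case $k=d$ is trivial. Suppose the subspace is given for some $k\ge2$.

The lattice $L_k$ is generated by vectors of length at most one, so its covering radius is at most $d$. Thus $B(r)$ contains $\asymp r^k/\Delta_k$ nonzero lattice points once $r$ exceeds a constant. Call a lattice line through the origin *short* if its primitive vector has length at most $\theta r$. A short line has at most $2/\theta$ times as many nonzero lattice points in $B(r)$ as in $B(\theta r)$. For large $r$, the short lines therefore carry $O(\theta^{k-1}r^k/\Delta_k)$ points of $B(r)$.

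Fix $\theta$ so that this is at most half of the points. Every other line carries at most $2/\theta$ of them. Hence there are $\gtrsim r^k/\Delta_k$ pairwise nonparallel primitive vectors with lengths in $(\theta r,r]$. Their total length is $\gtrsim(r/h)^{k+1}P$. Choose $r$ to be a constant multiple of $h$ for which this total exceeds $2kP$.

Regard $f_k$ as the Laurent polynomial $\sum_y f_k(y)z^y$. Its projection along a primitive vector $v$ vanishes exactly when $1-z^v$ divides it. These binomials are prime, and nonparallel vectors give nonassociate primes. If all our vectors gave zero projections, the product of their binomials would divide $f_k$.

Newton polytopes add under multiplication, so $B(P)$ would then contain a translate of $\sum_v[0,v]$. Adding its widths in $k$ orthogonal directions gives $\sum_v|v|\le2kP$, a contradiction. Thus some $v$ with $|v|\asymp h$ gives a nonzero projection $f_{k-1}$. The new covolume is $\Delta_k/|v|$, which completes the induction.

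Now $L_1$ has spacing $\gtrsim h^{1-d}$. Consider the hyperplanes orthogonal to its line and passing through the midpoints between consecutive lattice points. They are at distance $\gtrsim h^{1-d}$ from $X$. The difference of two consecutive sign columns is twice the indicator of a fiber. Since $f_1\ne0$, the function $f$ is not orthogonal to all these columns.

As $f$ was arbitrary, hyperplanes at distance $\gtrsim h^{1-d}$ from $X$ give rank $|X|\asymp h^{d(d+1)}$. After scaling by $1/P$, the margin is $\gtrsim h^{-2d}$. Taking $h\asymp\gamma^{-1/(2d)}$ proves the claim for small $\gamma$. For the remaining $\gamma$, use $R\ge1$. ∎

### 3.2 High-Dimensional Examples

The constant $c_d$ deteriorates with the dimension. For a constant margin we use the classical greedy spherical code instead [11].

**Proposition 3.2.1.** *If $\gamma<1/2$, then $R(d,\gamma)\ge(4\gamma(1-\gamma))^{-(d-1)/2}$.*

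*Proof.* Take a maximal set $X$ of unit vectors with pairwise inner products at most $1-2\gamma=\cos\varphi$. The caps of angle $\varphi<\pi/2$ around them cover the sphere. Each cap has normalized measure at most $\sin^{d-1}\varphi$, and $\sin^2\varphi=4\gamma(1-\gamma)$. So $X$ has at least the stated size.

For $y\in X$, the neuron $\operatorname{sign}(\langle y,x\rangle-1+\gamma)$ has margin $\gamma$ on $X$ and is positive only at $y$. Together with a constant neuron, these columns have rank $|X|$. ∎

The restriction $\gamma<1/2$ is necessary. The splitting step in the next proof is the construction of good sets from [7].

**Proposition 3.2.2.** *If $\gamma\ge1/2$, then $\mathrm{TS}(d,\gamma)\le(10(d+1))^{17}$.*

*Proof.* Let $X$ be totally separable with margin $1/2$. Consider the hyperplanes with this margin that split $X$; they satisfy $|b|\le1$. View each $x\in X$ as the linear classifier $(x,1)$ acting on the vectors $(w,b)$. The perceptron bound [8] shows that this class has Littlestone dimension at most $16$. Whenever a hyperplane splits a subclass, one of the two parts has smaller Littlestone dimension [6].

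Put $\theta=1/(10(d+1))$. After at most $16$ splits we obtain $Y\subset X$ with $|Y|\ge\theta^{16}|X|$ such that every hyperplane has a small side, containing fewer than $\theta|Y|$ points of $Y$. It suffices to show that $|Y|<1/\theta$.

Suppose otherwise. At most one point of $Y$ lies on no small side. For every other point, choose a small side containing it, and join the point to the other members of that side. The resulting graph has average degree less than $2\theta|Y|$. By Turán's theorem it has an independent set $z_1,\dots,z_m$ with
$$m\ge\frac{|Y|-1}{2\theta|Y|+1}\ge3(d+1).$$
The chosen unit normals, oriented toward the small sides, satisfy $1\le\langle w_i,z_i-z_j\rangle\le2$ for $i\ne j$.

The matrix $B_{ij}=1-\langle w_i,z_i-z_j\rangle$ has rank at most $d+1$, unit diagonal, and other entries in $[-1,0]$. If $\bar z$ is the mean of the $z_i$, then $\sum_i|z_i-\bar z|\le m$, so
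$$\sum_{i,j}B_{ij}=m^2-m\sum_i\langle w_i,z_i-\bar z\rangle\ge0.$$
It follows that $\|B\|_F^2\le2m$. Therefore $d+1\ge(\operatorname{tr}B)^2/\|B\|_F^2\ge m/2$, a contradiction. ∎

## 4 Upper Bounds for the Rank in Any Dimension

Our argument builds on the work of Cohen, Pohoata and Zakharov [1] on point–line incidences in the plane. From it we take the rescaling of point–line pairs, the passage to a uniform subset, and the initial incidence estimate based on counting directions. The Fourier step is a form of the high–low method of [10, 3]. We add a passage from rank to incident pairs, estimates that are uniform in $d$, and a random walk that selects the scale.

### 4.1 Normal Form and Rescaling

Put $n=d-1$. A *row* is a pair $(x,u)\in\mathbb R^n\times\mathbb R$, a *column* is a pair $(w,v)\in\mathbb R^n\times\mathbb R$, and
$$F=u+v+\langle x,w\rangle.$$
Let $\varrho(\gamma)$ be the largest rank of a finite matrix $[\operatorname{sign}F]$ with $|x|,|w|,|u|\le1$ and $|F|\ge\gamma$ in every entry. Two rows with $|x-x'|+|u-u'|<2\gamma$ have the same signs. Thus $\varrho(\gamma)\le(C/\gamma)^d$ for $\gamma\le1$.

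To compare $R$ with $\varrho$, assign to each neuron a coordinate $k$ with $|w_k|\ge d^{-1/2}$ and a power of two $\lambda$ with $\lambda\le|w_k|<2\lambda$. There are at most $2d^2$ classes. Within one class, multiplication by $\lambda/w_k$ gives the form $F$ with $u=\lambda x_k$ and margin $\gamma/2$. Changing the sign of a column does not affect the rank, so
$$R(d,\gamma)\le2d^2\varrho(\gamma/2).\tag{4.1}$$

For any centers $x_0,w_0$,
$$F=\big[u+\langle x,w_0\rangle\big]+\big[v+\langle x_0,w-w_0\rangle\big]+\langle x-x_0,w-w_0\rangle.\tag{4.2}$$
We call the two brackets the *row offset* and the *column offset*. Changing $w_0$ only adds a constant to the column offset.

A submatrix has *size* $\alpha\beta$ if $|x-x_0|\le\alpha$, $|w-w_0|\le\beta$, and at least one of the two offsets stays in an interval of length $2\alpha\beta$. Move a constant between the offsets, divide by $\alpha\beta$, and transpose if necessary. This shows that, when $|F|\ge\gamma$,
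$$\text{a submatrix of size }r\text{ has rank at most }\varrho(\gamma/r).\tag{4.3}$$

### 4.2 A Fourier Estimate

For a probability measure $\mu$ on rows, let
$$\mu[r]=\sup_{x_0,u_0}\mu\{|x-x_0|\le r,\ |u-u_0|\le r\}.$$
Define $\nu[r]$ in the same way for a measure on columns. The next proposition says that, for well-spread measures, a margin makes all small values of $F$ rare.

**Proposition 4.2.1.** *Let $\mu,\nu$ be finitely supported probability measures with $|x|,|w|\le1$ and $|F|\ge\gamma$ on the product of their supports. Let $0<\kappa\le d$ and $\Gamma\ge1$. Suppose that*
$$\mu[r]\nu[r]\le\Gamma^2r^{d+1+4\kappa}\qquad(\gamma\le r\le1).$$
*Then $(\mu\times\nu)\{|F|\le t\}\le C^d\kappa^{-1}\Gamma\,t^{1+\kappa}$ for $\gamma\le t\le1$.*

*Proof.* Let $\sigma$ be the law of $F$, and let $\hat\sigma(\lambda)=\iint e^{i\lambda F}d\mu\,d\nu$. We first show that, for $0<r\le1$ and $\Lambda=d/r$,
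$$\int_{\Lambda\le|\lambda|\le2\Lambda}|\hat\sigma(\lambda)|\,d\lambda\le C^dr^{-(d+1)/2}\big(\mu[r]\nu[r]\big)^{1/2}.\tag{4.4}$$

For $|\tilde x-x|\le r$ and $|\tilde w-w|\le r$, write
$$\langle x,w\rangle=\langle\tilde x,\tilde w\rangle+r\langle\xi,\zeta\rangle,\qquad \xi=\Big(\frac{x-\tilde x}r,\ x\Big),\quad \zeta=\Big(\tilde w,\ \frac{w-\tilde w}r\Big).$$
Here $|\xi|,|\zeta|\le3$. Let $V\ge(r/\sqrt d)^n$ be the volume of an $r$-ball in $\mathbb R^n$. Averaging over $\tilde x,\tilde w$ and expanding $e^{i\lambda r\langle\xi,\zeta\rangle}$ gives
$$\hat\sigma(\lambda)=\sum_{m\ge0}\frac{(i\lambda r)^m}{m!}\iint e^{i\lambda\langle\tilde x,\tilde w\rangle}\,G_{m,\lambda}(\tilde x)\cdot H_{m,\lambda}(\tilde w)\,d\tilde x\,d\tilde w,$$
where the dot is the bilinear pairing of tensors and
$$G_{m,\lambda}(\tilde x)=\frac1V\int_{|x-\tilde x|\le r}e^{i\lambda u}\xi^{\otimes m}d\mu,\qquad H_{m,\lambda}(\tilde w)=\frac1V\int_{|w-\tilde w|\le r}e^{i\lambda v}\zeta^{\otimes m}d\nu.$$
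By Plancherel's theorem, the double integral has absolute value at most $(2\pi/|\lambda|)^{n/2}\|G_{m,\lambda}\|_2\|H_{m,\lambda}\|_2$.

Bound the indicator of $|\lambda|\le2\Lambda$ by $e^{2-\lambda^2/(2\Lambda^2)}$ and integrate in $\lambda$. Since $1/\Lambda\le r$,
$$\begin{aligned}\int_{|\lambda|\le2\Lambda}|G_{m,\lambda}(\tilde x)|^2d\lambda&\le\frac{C\Lambda9^m}{V^2}\iint_{|x-\tilde x|,\,|x'-\tilde x|\le r}e^{-\Lambda^2(u-u')^2/2}\,d\mu\,d\mu\\&\le\frac{C\Lambda9^m}{V^2}\,\mu[r]\,\mu\{|x-\tilde x|\le r\}.\end{aligned}$$
The integral of this over $\tilde x$ is at most $C\Lambda9^m\mu[r]/V$. The same holds for $H$ and $\nu$. By Cauchy–Schwarz and $|\lambda|r\le2d$, the left side of (4.4) is at most
$$Ce^{18d}(2\pi/\Lambda)^{n/2}\Lambda V^{-1}\big(\mu[r]\nu[r]\big)^{1/2}.$$
This proves (4.4).

Next, let $\psi$ be the density of a sum of $3d$ independent uniform variables on $[-\gamma/(6d),\gamma/(6d)]$, and put $g=\sigma*\psi$. Then $g$ vanishes on $(-\gamma/2,\gamma/2)$. For $|\lambda|\ge d/r$ we have $|\hat\psi(\lambda)|\le\min\{1,(6r/\gamma)^{3d}\}$.

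By the hypothesis, and by monotonicity of $\mu[r]$ and $\nu[r]$ when $r<\gamma$, the right side of (4.4) is at most $C^d\Gamma r^{2\kappa}\max\{1,(\gamma/r)^{3d}\}$. Hence
$$\int_{d/r\le|\lambda|\le2d/r}|\hat g|\le C^d\Gamma r^{2\kappa}\qquad(0<r\le1).$$
Sum over $r=1,\frac12,\frac14,\dots$, and use $|\hat g|\le1$ for $|\lambda|\le d$. This gives
$$\int|\lambda|^\kappa|\hat g(\lambda)|\,d\lambda\le C^d\kappa^{-1}\Gamma d^\kappa.$$

Let $m=\lfloor\kappa\rfloor$. Since $g$ vanishes near zero, Fourier inversion gives $\int\lambda^j\hat g=0$ for $0\le j\le m$. The Taylor polynomial of $e^{iy}$ of degree $m$ has error at most $2|y|^\kappa/m!$. Subtracting it inside the inversion formula, and using $d^\kappa/m!\le de^d$, we obtain
$$g(y)\le C^d\kappa^{-1}\Gamma|y|^\kappa.$$
Finally, $\sigma([-t,t])\le\int_{-2t}^{2t}g$ for $t\ge\gamma$. ∎

### 4.3 Two Combinatorial Estimates

The first estimate is a standard uniformization.

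**Proposition 4.3.1.** *Suppose a finite set $\Omega_0$ has $m$ partitions, each with at most $Z$ cells. Put $\ell=\lceil\log_2(4mZ)\rceil$ and $U=8m\ell^m$. There is $\Omega\subset\Omega_0$ with $|\Omega|\ge|\Omega_0|/U$ such that, in each induced partition of $\Omega$, the sizes of the nonempty cells differ by a factor of at most $U$.*

*Proof.* Discard every element that lies in a cell with fewer than $|\Omega_0|/(2mZ)$ elements. At least half of the elements remain. By pigeonholing, there are numbers $k_1,\dots,k_m$ and at least $|\Omega_0|/(2\ell^m)$ elements whose cell in the $i$th partition had original size in $[k_i,2k_i)$ for every $i$. Keep only these elements. They meet at most $|\Omega_0|/k_i$ cells of the $i$th partition.

Now repeatedly delete any nonempty cell of the $i$th partition, for any $i$, whose current size is below $k_i/(4m\ell^m)$. At most $|\Omega_0|/(4\ell^m)$ elements are lost. The remaining set has both properties. ∎

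The second estimate shows that a fair walk seldom visits a sparse set, even when its step lengths are chosen by an adversary.

**Proposition 4.3.2.** *Let $T$ be a positive integer and $K\subset\{(k,l)\in\mathbb Z_{\ge0}^2:k+l<T\}$. Assign a positive integer $s$ to each point, with $s=1$ on $K$. A walk starts at $(0,0)$ and moves by $(s,0)$ or $(0,s)$ with equal probabilities until $k+l\ge T$. Its expected number of visits to $K$ is at most $\sqrt{7|K|T/\log(2T)}$.*

*Proof.* Shorten the last step so that the walk ends at $k+l=T$. This does not change its visits to $K$. Let $\phi(y)=|y|\log(2T/|y|)$ and $\phi(0)=0$, so that $0\le\phi\le T$ on $[-2T,2T]$. For $0<s\le T$,
$$\tfrac12\big(\phi(y+s)+\phi(y-s)\big)-\phi(y)\ge-3s.\tag{4.5}$$
For $|y|\ge2s$, this follows from $|\phi''(z)|=1/|z|$. For $|y|<2s$, write $\phi(z)=|z|\log(2T/s)+s\chi(z/s)$ with $\chi(z)=-|z|\log|z|$. The first term is convex. For the second, use $\chi\le1/e$ everywhere, $\chi\ge0$ on $[-1,1]$, and $\chi\ge-4$ on $[-3,3]$.

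Run two independent walks. Always move the one with the smaller value of $k+l$, and move the first one in case of a tie. Then $Y=(k-l)-(k'-l')$ makes fair steps $\pm s$ whose lengths add up to $2T$.

If both walks visit $z\in K$, they are at $z$ simultaneously at some moment, because the first to arrive waits for the other. The next step raises $\phi(Y)$ from $0$ to $\log(2T)$. Let $p(z)$ be the probability that one walk visits $z$. By (4.5),
$$T\ge\mathbb E\,\phi(Y_{\rm final})\ge\log(2T)\sum_{z\in K}p(z)^2-6T.$$
Cauchy–Schwarz now bounds $\sum_{z\in K}p(z)$ as claimed. ∎

### 4.4 The Rank Bound

**Theorem 4.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $d\ge2$ and $0<\gamma\le1$,*
$$R(d,\gamma)\le C_\varepsilon^d\,\gamma^{-(d+1)/2-\varepsilon d}.$$

*Proof.* Assume $\varepsilon<1$ and put $\tau=(d+1)/2+\varepsilon d$. By (4.1), it suffices to prove $\varrho(\gamma)\le C_0^d\gamma^{-\tau}$ with $C_0$ depending only on $\varepsilon$. From a counterexample we will extract measures for which small values of $F$ are more frequent than Proposition 4.2.1 allows.

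Choose integers in the following order:
$$S=\lceil16/\varepsilon\rceil,\qquad T\ \text{ with }\ S\sqrt{7/\log(2T)}\le\varepsilon/8,\qquad S'=\lceil2T/\varepsilon\rceil,\qquad J=T+S+S'.$$
Then choose $\delta>0$ small and $C_0$ large, both depending only on $\varepsilon$. We write $o(d)$ for a quantity bounded in absolute value by $d\,\eta(\delta)$, where the function $\eta$ depends only on $\varepsilon$ and tends to zero as $\delta\to0$. In particular, $C^d=\delta^{-o(d)}$.

**Step 1. An extremal matrix.** Suppose the bound fails at some $\gamma_1$. Choose $\gamma\in[\gamma_1,1]$ for which $\varrho(\gamma)\gamma^\tau$ exceeds half its supremum on this interval. Put $N=\varrho(\gamma)$, and take a nonsingular $N\times N$ matrix $A=[\operatorname{sign}F]$ as in the definition of $\varrho(\gamma)$. By (4.3),
$$\text{every submatrix of }A\text{ of size }r\ge\gamma\text{ has rank at most }2Nr^\tau.\tag{4.6}$$
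For $r>1$ this is trivial.

We also have $C_0^d/2<N\le(C/\gamma)^d$. A large $C_0$ therefore ensures that $\gamma\le\delta^{2J}$ and $N\ge2Z$, where $Z=\delta^{-(2J+1)d}$.

**Step 2. Partitions of the entries.** Let $\pi_k$ map each point of the unit ball of $\mathbb R^n$ to a nearest point of a fixed maximal $\delta^k$-separated subset. For $0\le k,l\le J$, let $\mathcal R_{k,l}$ partition the entries of $A$ according to
$$\Big(\pi_k(x),\ \pi_l(w),\ \big\lfloor\big(u+\langle x,\pi_l(w)\rangle\big)/\delta^{k+l}\big\rfloor\Big).$$
Each cell is a rectangle, that is, a set of rows times a set of columns. Let $\mathcal P_{k,l}$ be the common refinement of all $\mathcal R_{k',l'}$ with $k'\le k$ and $l'\le l$. For $l+S\le J$, let $\mathcal D_{k,l}$ be the refinement of $\mathcal P_{k,l}$ by the value of $\pi_{l+S}(w)$.

Call a set of entries *$(k,l)$-small* if, for some $x_0,w_0$, it satisfies $|x-x_0|\le\delta^k$ and $|w-w_0|\le\delta^l$, and its row offsets lie in an interval of length $10\delta^{k+l}$. Let $k'\le k$ and $l'\le l$. On such a set, $\pi_{k'}(x)$ and $\pi_{l'}(w)$ each take at most $5^n$ values. Once these are fixed, $u+\langle x,\pi_{l'}(w)\rangle$ varies by at most $14\delta^{k'+l'}$. Thus
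$$\text{a }(k,l)\text{-small set meets at most }\delta^{-o(d)}\text{ cells of }\mathcal P_{k,l}.\tag{4.7}$$

On a cell of $\mathcal P_{k,l}$, the row offset for any center within $2\delta^l$ of $\pi_l(w)$ varies by at most $5\delta^{k+l}$. Subdividing balls and intervals gives the following coverings.

- The set of all entries is $(0,0)$-small.
- A cell of $\mathcal P_{k,l}$ is covered by $C^d\delta^{-d}$ sets that are $(k+1,l)$-small. The same holds with $(k,l+1)$.
- A cell of $\mathcal D_{k,l}$ is covered by $C\delta^{-S}$ sets that are $(k,l+S)$-small.

In particular, each of our partitions has at most $Z$ cells.

**Step 3. From rank to a matching.** Suppose the entries of a nonsingular matrix are partitioned into rectangles. Group the terms of its determinant according to which rows and columns are matched inside each rectangle. Each group sums, up to sign, to a product of minors, one from each rectangle. Some product is nonzero. Hence the rows and columns can be partitioned into nonsingular square blocks, each inside a different rectangle.

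Apply this to $A$ and $\mathcal R_{0,0}$, then to each resulting block and $\mathcal R_{1,1}$, and so on up to $\mathcal R_{J,J}$. There are at most $Z$ final blocks. Match the rows and columns arbitrarily inside each of them.

A nonsingular block has at most one constant column. Discard the matched entry in such a column. By (4.2), $F$ varies by at most $3\delta^{2J}$ along any column of a final block, and in the remaining columns it changes sign. We obtain a set $\Omega_0$ of at least $N/2$ entries, in distinct rows and distinct columns, on which
$$|F|\le3\delta^{2J}.$$
By (4.2), any entry of $\Omega_0$ with $|x-x_0|\le\delta^k$ and $|w-w_0|\le\delta^l$, where $k,l\le J$, satisfies
$$|\text{row offset}+\text{column offset}|\le4\delta^{k+l}.\tag{4.8}$$

The entries of $\Omega_0$ in one cell of $\mathcal P_{k,l}$ belong to a single block of level $\min(k,l)$. If $k\ge l$, take their rows and all columns of that block. These rows are independent, and the submatrix has size $\delta^{k+l}$. If $k<l$, take their columns and all rows of the block. These columns are independent, and by (4.8) the submatrix has size $5\delta^{k+l}$. In both cases, (4.6) shows that
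$$\text{a cell of }\mathcal P_{k,l}\text{ contains at most }2N(5\delta^{k+l})^\tau\text{ entries of }\Omega_0.\tag{4.9}$$

**Step 4. Counting cells.** Apply Proposition 4.3.1 to $\Omega_0$ and all the partitions $\mathcal P_{k,l}$ and $\mathcal D_{k,l}$. Their number depends only on $\varepsilon$, so $U=\delta^{-o(d)}$. From now on, cells are the nonempty cells of the resulting set $\Omega$. Define $f$ and $D$ by
$$\#\mathcal P_{k,l}=\delta^{-f(k,l)},\qquad\#\mathcal D_{k,l}=\delta^{-f(k,l)-D(k,l)}.$$
From (4.9), (4.7) and the coverings in Step 2,
$$f(0,0)=o(d),\qquad f(k,l)\ge\tau(k+l)-o(d),\tag{4.10}$$
$$f(k+1,l),\ f(k,l+1)\le f(k,l)+d+o(d),\tag{4.11}$$
$$f(k,l+S)\le f(k,l)+D(k,l)+S+o(d).\tag{4.12}$$

By uniformity, $\pi_{l+S}(w)$ takes $\delta^{-D(k,l)+o(d)}$ values on every cell of $\mathcal P_{k,l}$. A subcell cannot have more values. Hence
$$0\le D(k,l)\le dS+o(d),\qquad D(k+S,l)\le D(k,l)+o(d).$$
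Let $K$ be the set of $(k,l)$ with $k+l<T$ and $D(k,l)-D(k+S,l)>d$. For fixed $l$ and a fixed residue of $k$ modulo $S$, these differences telescope. At most $S$ of them exceed $d$ when $\delta$ is small. Therefore $|K|\le S^2T$.

**Step 5. Choosing the scale.** We claim that some $(k,l)\notin K$ with $k+l<T$ satisfies
$$f(k+s,l)+f(k,l+s)-2f(k,l)\ge(d+1+\varepsilon d)s\qquad(s=1,\dots,S').\tag{4.13}$$
Otherwise, assign a violating $s$ to each such point, and assign $s=1$ to the points of $K$. Run the walk of Proposition 4.3.2. It stays within $k+l\le J$, and its expected number of visits to $K$ is at most $\varepsilon T/8$.

Outside $K$, a step of length $s$ raises $f$ by at most $(\tau-\varepsilon d/2)s$ on average. On $K$, a step raises $f$ by at most $2d$, by (4.11). Let $L\ge T$ be the final value of $k+l$. Then (4.10) gives
$$\tau\,\mathbb EL\le(\tau-\varepsilon d/2)\,\mathbb EL+\varepsilon dT/4+o(d).$$
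This is impossible for small $\delta$. Fix $(k,l)$ as in the claim.

**Step 6. Small values are frequent.** Let $E\in\mathcal P_{k+S,l}$ and $E'\in\mathcal P_{k,l+S}$ share an entry. Both lie in one cell of $\mathcal P_{k,l}$, with centers $x_0=\pi_k(x)$ and $w_0=\pi_l(w)$.

On $E$, the vector $x$ varies by at most $2\delta^{k+S}$ and the row offset by at most $\delta^{k+l+S}$. On $E'$, the vector $w$ varies by at most $2\delta^{l+S}$ and, by (4.8), the column offset by at most $9\delta^{k+l+S}$. Comparing with the shared entry in (4.2), we find that
$$|F|\le17\delta^{k+l+S}\tag{4.14}$$
for the row of any entry of $E$ and the column of any entry of $E'$.

The cell $E'$ determines $\pi_{l+S}(w)$, so there are at least $\#\mathcal D_{k+S,l}$ intersecting pairs $(E,E')$. By uniformity, (4.12) and $(k,l)\notin K$,
$$\sum_{E\cap E'\ne\emptyset}|E||E'|\ge|\Omega|^2\delta^{f(k,l+S)-D(k+S,l)+o(d)}\ge|\Omega|^2\delta^{f(k,l)+S+d+o(d)}.$$
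On the other hand, $\sum_{Q\in\mathcal P_{k,l}}|Q|^2\le|\Omega|^2\delta^{f(k,l)-o(d)}$. So there is a cell $Q$ in which an independently and uniformly chosen row and column satisfy (4.14) with probability at least $\delta^{S+d+o(d)}$.

Rescale $Q$ by replacing $x$ with $(x-x_0)/\delta^k$, $w$ with $(w-w_0)/\delta^l$, and $u,v$ with the two offsets divided by $\delta^{k+l}$. This divides $F$ by $\delta^{k+l}$, so $|F|\ge\gamma$ still holds. Let $\mu,\nu$ be the uniform measures on the rescaled rows and columns. Then
$$(\mu\times\nu)\{|F|\le17\delta^S\}\ge\delta^{S+d+o(d)}.\tag{4.15}$$

**Step 7. Small values are rare.** Let $0\le s\le S'$. A set counted by $\mu[\delta^s]$ comes from a $(k+s,l)$-small set of entries. By (4.8), a set counted by $\nu[\delta^s]$ comes from a $(k,l+s)$-small set. Thus (4.7), uniformity and (4.13) give
$$\mu[\delta^s]\,\nu[\delta^s]\le\delta^{(d+1+\varepsilon d)s-o(d)}.$$
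Rounding $r$ up to a power of $\delta$, and using $d+1+\varepsilon d\le3d$, we obtain
$$\mu[r]\nu[r]\le\delta^{-4d}r^{d+1+\varepsilon d}\tag{4.16}$$
for $\delta^{S'}\le r\le1$.

Now let $\gamma\le r<\delta^{S'}$. In the original coordinates, the rows counted by $\mu[r]$ have $x$ within $r$ of a point and $u$ within $2r$ of a number. Together with all columns of $A$, they form a submatrix of size $2r$. They are independent because $A$ is nonsingular, so (4.6) bounds their number by $2N(2r)^\tau$. The same argument applies to columns.

By (4.10), (4.11) and uniformity, $|Q|\ge N\delta^{dT+o(d)}$. Hence
$$\mu[r]\nu[r]\le\delta^{-2dT-o(d)}r^{d+1+2\varepsilon d}.$$
Since $r^{\varepsilon d}\le\delta^{2dT}$, inequality (4.16) holds in this range too.

Apply Proposition 4.2.1 with $\Gamma=\delta^{-2d}$, $\kappa=\varepsilon d/4$ and $t=17\delta^S$. Since $S\kappa\ge4d$, it gives
$$(\mu\times\nu)\{|F|\le17\delta^S\}\le\delta^{S+2d-o(d)}.$$
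For small $\delta$, this contradicts (4.15). ∎

**Remark 4.4.1.** Suppose $x_i\in H_i$ for $m$ points of the unit ball and $m$ hyperplanes, and $\operatorname{dist}(x_j,H_i)\ge\gamma$ for $j\ne i$. Shifting $H_i$ by $\pm\gamma/2$ gives two sign columns that differ only at $x_i$, so $m\le R(d,\gamma/2)$. For $d=2$, Theorem 4.1 thus recovers the bound $m\le\gamma^{-3/2-o(1)}$ of [1].

## 5 Conclusions

Under a margin in the first layer, the totally separable packing number is asymptotically the exact mistake bound for deep sign networks in every fixed dimension $d\ge2$. With one hidden layer, the optimal exponent falls from $d$ to $(d+1)/2$, however wide the layer is. The reason is that the first-layer outputs span a space of dimension at most $\gamma^{-(d+1)/2+o(1)}$, although they can distinguish on the order of $\gamma^{-d}$ points.

Several questions remain open. For a small constant margin and growing $d$, we have not determined $\mathrm{TS}(d,\gamma)^{1/d}$, which lies between constant multiples of $\gamma^{-1/2}$ and $\gamma^{-1}$. We do not know whether the factor $\log\mathrm{TS}$ in Theorem 2.2(b), or the loss $\varepsilon d$ in Theorem 4.1, can be removed. Finally, our constant $C_\varepsilon$ is very large, and the learners are not computationally efficient.
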